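# Tuning a Moving Horizon Estimator without a Stability Constraint Can Require Exponentially Many Data Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a lower bound for the identification method of Simpson et al., which tunes a model and the arrival cost of a moving horizon estimator to predict the last output of $N$ windows of length $m$. We consider single-output linear Gaussian models of order $n$ with free dynamics, process noise covariance and arrival cost. For every $n\ge2$, the method fails on stationary data from an open set of stable systems without inputs. Let $\rho<1$ be the spectral radius of the true Kalman filter, and let $m\to\infty$ with $m^2/N\to0$. If $N\rho^{2m}\to0$, then with probability tending to one every global minimizer has a pole outside the unit circle. The threshold is sharp: if $N\rho^{2m}\to\infty$, a stable minimizer appears, but it ties exactly with explosive ones. The cause is that the arrival cost allows poles of the model to be exchanged without changing any prediction. On a smaller open set of systems, the expected cost is minimized by exactly $\binom{2n}{n}-1$ sets of poles for all long windows.

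**Keywords:** System identification, moving horizon estimation, identifiability.

## I. Introduction

The Prediction Error Method (PEM) selects the model whose state estimator best predicts the measurements [2]. Simpson, Asprion, Muntwiler, Köhler and Diehl [1] proposed using Moving Horizon Estimation (MHE) for these predictions, with a constant arrival cost that is optimized together with the model. The data windows can then be processed in parallel, and unstable models are admissible.

For linear systems, [1] proves that the true parameter is a minimizer of the expected cost. Its authors observe that this suggests consistency if the minimizer is unique. One would expect long windows to be the easy case, since a Kalman filter forgets its initialization. However, the tuned arrival cost of an explosive model can affect the prediction at every window length. We show that long windows can therefore be harmful.

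*Contribution:* We study single-output linear Gaussian models with unrestricted dynamics, process noise covariance and arrival cost, fitted to stationary data.

Theorem 1 concerns an open class of systems without inputs. The class contains every sum of $n\ge2$ independent first-order autoregressions with distinct coefficients in $(0,1)$, observed in white noise. When $m\to\infty$ and $m^2/N\to0$, the method needs $N$ of order $\rho^{-2m}$ before any global minimizer is stable, and this order is sharp. In particular, the choice $m=\lceil N^{1/3}\rceil$ is inconsistent however ties are broken.

Theorem 2 counts the sets of poles that minimize the expected cost. Suppose the true system has invertible dynamics and no cancellation in its noise spectrum, and the inputs reach $r$ of its modes. For long windows there are at most $\binom{2n-r}{n}$ such sets, and one fewer if $r=0$. The bound is attained for every $n\ge2$ and every $r$.

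*Related Work:* The closest result is [1, Theorem 1], which gives the optimality of the true parameter but not its uniqueness. Zhou and Köhler [3] extend the method to large models and long windows, leaving statistical guarantees aside. For recursive predictors, uniqueness is known for ARMA models [4] and for the Kalman gain of a known system [5]. Reflected poles occur in ARX models of plants that are themselves unstable [6]. Here the plant is stable, and the false poles lie near reflections of the poles of its Kalman filter. We know of no earlier lower bound for the method of [1] with a tuned arrival cost.

The proofs use three classical ideas: duality and spectral factorization in filtering [7], the splitting of linear-quadratic solutions into decaying and growing modes [8], and the "fake" algebraic Riccati equation [9].

*Outline:* Section II fixes the setting. Section III describes the MHE predictions and constructs the explosive models. Sections IV and V prove the two theorems. Section VI gives explicit examples, and Section VII discusses the scope of the results.

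## II. Problem Statement

The models have the form
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R$ and $(A,C)$ is observable. The noises are independent, with $w_t\sim\mathcal N(0,Q)$, $Q\succ0$, and $v_t\sim\mathcal N(0,1)$.

The unit variance is a normalization, since scaling all covariances does not change the predictions. Neither does a change of coordinates. We therefore take $C=(1,0,\dots,0)$, and let $A^\top$ be the companion matrix with first row $(-\alpha_1,\dots,-\alpha_n)$ and ones on the subdiagonal. The parameter $\theta=(\alpha_1,\dots,\alpha_n,B,Q)$ is otherwise free.

Given a window and an arrival cost $\eta=(\bar s,\Sigma)$ with $\Sigma\succ0$, the MHE minimizes
$$\|\hat x_0-\bar s\|^2_{\Sigma^{-1}}+\sum_{t=1}^{m-1}(y_t-C\hat x_t)^2+\sum_{t=1}^{m}\|\hat x_t-A\hat x_{t-1}-Bu_{t-1}\|^2_{Q^{-1}}$$
and predicts $\hat y=C\hat x_m$. This is the conditional mean of $y_m$ under (1) with $x_0\sim\mathcal N(\bar s,\Sigma)$. The method of [1] minimizes, over $\theta$ and $\eta$,
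$$V_N(\theta,\eta)=\frac1N\sum_{i=1}^N\big(y_m^{(i)}-\hat y^{(i)}\big)^2 .$$
All our proofs remain valid if singular $\Sigma\succeq0$ is allowed.

For a Laurent series $f$, we write $f_j$ for the coefficient of $z^j$, and $f^\sim(z)=f(1/z)$. With $\nu(z)=(1,z,\dots,z^{n-1})^\top$, define
$$\alpha(z)=\det(I-zA)=\prod_{i=1}^n(1-\lambda_iz),\qquad \beta=B^\top\nu,\qquad \Psi=\alpha\alpha^\sim+\nu^\top Q\nu^\sim .$$
Since $\Psi>0$ on the unit circle, it factors as
$$\Psi=S\gamma\gamma^\sim,\qquad\gamma(z)=\prod_{i=1}^n(1-c_iz),\qquad|c_i|<1 .$$
Note that $\Psi_n=\alpha_n=S\gamma_n$. We call the $\lambda_i$ the *poles*. The $c_i$ are the *filter poles*: they are the eigenvalues of the steady-state Kalman filter, whose innovation variance is $S$. A model is *explosive* if some $|\lambda_i|>1$. A star marks quantities of the true system.

**Assumption 1.** The data come from a stable model $\theta^\star$ in its stationary regime. The inputs, if any, are i.i.d., centered, nondegenerate Gaussian and independent of the noise. The windows are either independent, or are the $N$ consecutive overlapping windows of one trajectory.

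We write $\eta^\star=(0,\Sigma^\star)$, where $\Sigma^\star$ is the stationary state covariance.

**Assumption 2.** We have $n\ge2$. The true poles and filter poles are $2n$ distinct real numbers, which can be numbered so that $0<c_i^\star<\lambda_i^\star<1$ for all $i$.

We set $\rho=\max_ic_i^\star$.

**Remark 1.** Assumption 2 is an open condition. It holds for a sum of independent first-order autoregressions with coefficients $0<\lambda_1<\dots<\lambda_n<1$ and noise variances $q_i>0$, observed in white noise. Indeed, in the variable $\omega=z+1/z$ the spectral density is
$$1+\sum_i\frac{q_i/\lambda_i}{\lambda_i+1/\lambda_i-\omega}.$$
It has one zero between consecutive poles and one beyond the largest. Hence $0<c_1<\lambda_1<\dots<c_n<\lambda_n$.

## III. Predictions of the Moving Horizon Estimator

Throughout, $m\ge2n+1$ and $L=m-1$. The positive constants $K,\kappa$ may change from line to line and do not depend on $m$ or $N$.

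### A. Prediction Weights

We identify $a=(a_0,\dots,a_L)$ with the polynomial $\sum_ja_jz^j$. Given $\theta$, let $b=a/\alpha$ as a power series, and set $\xi_j=(b_j,\dots,b_{j-n+1})^\top$. Define
$$J_0(a)=\sum_{j=0}^L\big(a_j^2+\xi_j^\top Q\xi_j\big),\qquad J(a)=J_0(a)+\xi_L^\top A\Sigma A^\top\xi_L .$$
The *weights* of $(\theta,\eta)$ are the unique minimizer of $J$ subject to $a_0=1$.

**Lemma 1.** (i) If $a$ is the weight vector of $(\theta,\eta)$, then
$$y_m-\hat y=\sum_{j=0}^La_jy_{m-j}-\sum_{j=0}^L(\beta a/\alpha)_j^\top u_{m-1-j}-\xi_L^\top A\bar s,\tag{2}$$
and
$$(\Psi b)_j=0\qquad\text{for }1\le j\le L-n.\tag{3}$$
Consequently, with $p(z)=\sum_{j=0}^n(\Psi b)_{j-n}z^j$,
$$z^n\Psi a=\alpha p+O(z^m).\tag{4}$$

(ii) Conversely, let $A$ be invertible, and let $a$ satisfy $a_0=1$, (3) and
$$\Delta:=(\Psi b)_0-J_0(a)>0.$$
Then $a$ is the weight vector for some $\Sigma\succ0$, and $\bar s$ can be chosen to give the constant term of (2) any value.

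*Proof.* We have $\xi_j=A^\top\xi_{j-1}+C^\top a_j$ with $\xi_{-1}=0$. Summation by parts gives, for any $a$,
$$\sum_{j=0}^La_jy_{m-j}=\sum_{j=0}^L\big[a_jv_{m-j}+\xi_j^\top(Bu_{m-1-j}+w_{m-1-j})\big]+\xi_L^\top Ax_0.\tag{5}$$
Given the inputs, this has variance $J(a)$ under the model. The conditional mean is the unbiased affine predictor of least error variance, which proves (2).

Now use $b_0,\dots,b_L$ as variables. Differentiation gives
$$\tfrac12\,\partial J_0/\partial b_j=(\Psi b)_j\qquad\text{for }0\le j\le L-n.\tag{6}$$
If $\xi_L=0$, then $a_j$ and $\xi_j$ vanish for $j>L$, and (6) holds for all $j\le L$. The remaining variables are the entries of $\xi_L$; put $\mu=-\frac12\partial J_0/\partial\xi_L$. By convexity, $a$ is optimal if and only if (3) holds and
$$A\Sigma A^\top\xi_L=\mu.\tag{7}$$
Equation (3) says that $z^n\Psi b=p+O(z^m)$, which gives (4).

For (ii), Euler's identity for the quadratic form $J_0$, together with (3) and (6), gives
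$$\Delta=\mu^\top\xi_L.\tag{8}$$
If $\Delta>0$, the matrix $M=\mu\mu^\top/\Delta+I-\xi_L\xi_L^\top/\|\xi_L\|^2$ is positive definite and maps $\xi_L$ to $\mu$. Thus $\Sigma=A^{-1}MA^{-\top}$ satisfies (7). Since $A^\top\xi_L\neq0$, the constant term is free. ∎

The next lemma is a version of the usual forgetting property that is uniform in $Q$ and $\Sigma$.

**Lemma 2.** Let $\theta$ be stable, with distinct nonzero filter poles. For every $\eta$, the weights satisfy
$$\Big(\sum_{j=0}^L\big(a_j-(\alpha/\gamma)_j\big)^2\Big)^{1/2}\le K\max_i|c_i|^m,$$
where $K$ depends only on $(\alpha,c)$ and is locally bounded.

*Proof.* Let $\tilde b$ be the series $1/\gamma$ truncated at degree $L-n$. Put $\tilde a=\alpha\tilde b$ and $\delta=\tilde a-a$. The discarded tail has norm at most $K\max_i|c_i|^m$. Since $\Psi/\gamma=S\gamma^\sim$ contains no positive powers of $z$, the same bound holds for the norm of $((\Psi\tilde b)_j)_{j\ge1}$.

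The terminal vector $\xi_L$ of $\tilde a$ is zero. Optimality of $a$ and the extended form of (6) therefore give
$$\|\delta\|^2\le J(\delta)=\tfrac12\nabla J(\tilde a)^\top\delta=\sum_{j=1}^L(\Psi\tilde b)_j(\delta/\alpha)_j\le K\max_i|c_i|^m\,\|\delta\|,$$
because $1/\alpha$ is a stable filter. The triangle inequality finishes the proof. ∎

### B. A Family of Weights

Assumption 2 is in force for the rest of this section. For $\zeta=(c,k,h)\in\mathbb R^{3n}$ with distinct $c_i\in(0,1)$, define the rational function
$$f_\zeta(z)=1+\sum_{j\ge1}\sum_{i=1}^n\big(k_ic_i^{\,j}+h_ic_i^{\,m-j}\big)z^j .$$
Let $a(\zeta)$ consist of its first $m$ coefficients. Thus $k$ controls the weights of the newest measurements and $h$ those of the oldest. Put
$$D_c(z)=\prod_i(1-c_iz)(1-z/c_i),\qquad E_\zeta=D_cf_\zeta.$$
By partial fractions, as $(k,h)$ varies, $E_\zeta$ ranges over all real polynomials of degree at most $2n$ with constant term one.

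Define $\zeta^\circ=(c^\star,k^\circ,0)$ by $f_{\zeta^\circ}=\alpha^\star/\gamma^\star$. Every $k_i^\circ$ is nonzero, because $\alpha^\star$ and $\gamma^\star$ are coprime. There is a closed ball $W$ around $\zeta^\circ$, independent of $m$, on which the following hold for all large $m$.

**(F1)** We have $E_\zeta=\prod_{i=1}^{2n}(1-\lambda_i(\zeta)z)$ with distinct real numbers $0<\lambda_i(\zeta)<1<\lambda_{n+i}(\zeta)$, $i\le n$. They are Lipschitz in $\zeta$, uniformly in $m$, and
$$\lambda_i(\zeta^\circ)=\lambda_i^\star,\qquad\lambda_{n+i}(\zeta^\circ)=1/c_i^\star.$$
Indeed, $E_\zeta$ is a fixed smooth function of $(c,k,(h_ic_i^m)_i)$, and its zeros at $\zeta^\circ$ are real and simple.

**(F2)** The vector $a(\zeta)$ and its derivatives up to order three are uniformly bounded in $\ell^1$. Moreover, the Gram matrix of the $3n$ vectors $(c_i^j)$, $(jc_i^j)$, $(c_i^{m-j})$, $1\le j\le L$, is at least $\kappa I$.

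The first claim follows by summing geometric series. For the second, the Gram matrix converges uniformly in $c$ to a block diagonal matrix. Its two blocks are Gram matrices of linearly independent sequences in $\ell^2$.

### C. Exchange of Poles

Explosive models produce every weight vector in this family. It is essential that the radius of $W$ does not decrease with $m$.

**Lemma 3.** The ball $W$ can be chosen so that the following holds for all large $m$, all $\zeta\in W$ and every nonempty proper subset $\mathcal I\subset\{1,\dots,n\}$. There is a pair $(\theta,\eta)$ with weights $a(\zeta)$, any prescribed constant term, and poles
$$\lambda_i(\zeta)\quad(i\notin\mathcal I),\qquad\lambda_{n+i}(\zeta)\quad(i\in\mathcal I).$$

*Proof.*

*1) Definition of the model:* For $s>0$, let $\chi_s(z)=s+1/s-z-1/z$. Then $\chi_s=\chi_{1/s}$ and $s\chi_s=(1-sz)(1-s/z)$. On the unit circle, $\chi_{c_i^\star}>\chi_{\lambda_i^\star}>0$.

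Let $\alpha$ correspond to the stated poles, and let $\Lambda$ be their product. Set
$$\Psi=\Lambda\prod_i\chi_{c_i},\qquad\pi=E_\zeta/\alpha,\qquad b=f_\zeta/\alpha=\pi/D_c.\tag{9}$$
This series $b$ agrees with $a(\zeta)/\alpha$ up to degree $L$. Since $z^n\Psi=(-1)^n\Lambda D_c$, the series $z^n\Psi b=(-1)^n\Lambda\pi$ is a polynomial of degree $n$. Hence (3) holds, and
$$(\Psi b)_0=\prod_{i=1}^{2n}\lambda_i(\zeta).$$
At $\zeta^\circ$, this equals $\prod_i\lambda_i^\star/c_i^\star=S^\star$.

*2) A noise covariance of rank one:* The symmetric Laurent polynomial $G=\Psi-\alpha\alpha^\sim$ has degree at most $n-1$. At $\zeta^\circ$,
$$G=\Lambda\prod_{i\in\mathcal I}\chi_{c_i^\star}\Big(\prod_{i\notin\mathcal I}\chi_{c_i^\star}-\prod_{i\notin\mathcal I}\chi_{\lambda_i^\star}\Big).$$
This is positive on the circle because $\mathcal I$ is proper. By (F1), it stays positive on a small ball, uniformly in $m$.

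By the Fejér–Riesz theorem, $G=g_0g_0^\sim$ for a real polynomial $g_0$ of degree at most $n-1$ with no zeros in the closed unit disc. Normalized by $g_0(0)>0$, it depends continuously on $G$. We use the reversed factor $g=z^{n-1}g_0^\sim$, for which $g(1/c_i)$ stays away from zero. Let $Q_0$ be the outer product of its coefficient vector with itself. Then $\nu^\top Q_0\nu^\sim=G$, and for this covariance
$$J_0=\sum_{j=0}^L\big((f_\zeta)_j^2+(gb)_j^2\big).$$

*3) Control of the growing modes:* The function $gb=g\pi/D_c$ is strictly proper, so
$$(gb)_j=\sum_i\big(\tilde k_ic_i^{\,j}+\tilde h_ic_i^{\,m-j}\big),\qquad j\ge0.$$
The coefficients $\tilde k_i$ are continuous at $\zeta^\circ$, uniformly in $m$. Since $\Psi(c_i)=0$, we have $g(c_i)g(1/c_i)=-\alpha(c_i)\alpha(1/c_i)$. Multiply this identity by $\pi(c_i)$ and compare the residues of $g\pi/D_c$ and $\alpha\pi/D_c$ at $z=c_i$. The result is
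$$\tilde h_i=-\frac{\alpha(1/c_i)}{g(1/c_i)}\,h_i .$$
Thus $|\tilde h_i|\le K|h_i|$. As $\zeta\to\zeta^\circ$, both sequences in $J_0$ therefore converge in $\ell^2(0,\dots,L)$ to their values at $\zeta^\circ$, uniformly in $m$.

At $\zeta^\circ$, both $f_\zeta$ and $gb$ are analytic on the closed disc. Writing $\int$ for the mean over the circle, Parseval's identity gives
$$J_0\le\int|f_{\zeta^\circ}|^2\frac{\Psi}{|\alpha|^2}=\int S^\star\prod_i\frac{\chi_{\lambda_i^\star}}{\chi_{c_i^\star}}\prod_{i\notin\mathcal I}\frac{\chi_{c_i^\star}}{\chi_{\lambda_i^\star}}=S^\star\int\prod_{i\in\mathcal I}\frac{\chi_{\lambda_i^\star}}{\chi_{c_i^\star}}<S^\star.$$
The last inequality is strict because $\mathcal I$ is nonempty. Hence $\Delta\ge\kappa$ on a ball that does not depend on $m$.

*4) Conclusion:* Fix $m$ and $\zeta$. For small $\epsilon>0$, apply step 2 to $G-\epsilon$ and add $(\epsilon/n)I$ to the resulting matrix. This gives $Q\succ0$ with $\nu^\top Q\nu^\sim=G$, and $Q\to Q_0$ as $\epsilon\to0$. For $\epsilon$ small enough, $\Delta$ remains positive, and Lemma 1(ii) applies. ∎

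### D. Weights of Nonexplosive Models

In contrast, nonexplosive models cover only an exponentially thin part of $W$.

**Lemma 4.** Let $m\to\infty$, and consider any sequence of pairs $(\theta,\eta)$ whose weights satisfy $\|a-a(\zeta^\circ)\|\to0$. Then eventually $a=a(\zeta)$, where $\zeta=(c,k,h)\to\zeta^\circ$ and $c$ lists the filter poles of $\theta$. The poles of $\theta$ are $n$ of the numbers $\lambda_i(\zeta)$. If $\theta$ is not explosive, they are $\lambda_1(\zeta),\dots,\lambda_n(\zeta)$, and
$$\|h\|\le K\max_ic_i^m,\tag{10}$$
with $K$ depending only on $\theta^\star$.

*Proof.* Since $\Psi>0$ on the circle, the coefficients of $\Psi/\Psi_0$ are bounded by one. Let $\bar\Psi$ be a limit point, so that $\bar\Psi_0=1$. By (4), the coefficients of $z^n\Psi a$ of orders $2n+1,\dots,L$ vanish. In the limit, $z^n\bar\Psi\alpha^\star/\gamma^\star$ is a polynomial. Hence $\bar\Psi$ vanishes at every $1/c_i^\star$ and, by symmetry, at every $c_i^\star$. So $z^n\bar\Psi$ is a nonzero multiple of $D_{c^\star}$.

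These zeros are real and simple. Eventually, therefore, $z^n\Psi$ is a nonzero multiple of $D_c$ with real $c\to c^\star$. By (4), $\alpha p/(z^n\Psi)$ is some $f_\zeta$, and $a=a(\zeta)$. The polynomial $\alpha$ divides $E_\zeta$, and it has degree $n$ because $\alpha_n=\Psi_n\ne0$. By (F2), $(k,h)\to(k^\circ,0)$.

If $\theta$ is not explosive, (F1) identifies its poles, and $\alpha\to\alpha^\star$. Since $\alpha/\gamma=f_{(c,k',0)}$ for some $k'$, Lemma 2 and (F2) give (10). ∎

By Lemma 2, this applies to the weights $a^\star$ of $(\theta^\star,\eta^\star)$. For large $m$, we obtain
$$a^\star=a(\zeta^\star),\qquad\|\zeta^\star-\zeta^\circ\|\le K\rho^m,\qquad\lambda_i(\zeta^\star)=\lambda_i^\star\quad(i\le n).\tag{11}$$

## IV. Lower Bound on the Number of Windows

**Theorem 1.** Consider a system without inputs that satisfies Assumptions 1 and 2. Let $m\to\infty$ with $m^2/N\to0$. With probability tending to one, $V_N$ attains its global minimum at an explosive model. Moreover:

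(a) If $N\rho^{2m}\to0$, then with probability tending to one *every* global minimizer is explosive. For any fixed $\epsilon>0$, with probability tending to one, each has a real pole larger than $1/\rho-\epsilon$.

(b) If $N\rho^{2m}\to\infty$, then with probability tending to one there is also a stable global minimizer. It can be chosen to converge to $\theta^\star$ in probability.

**Remark 2.** The obstruction comes from the cost $V_N$. The data are informative: the extended Yule–Walker equations estimate the poles at rate $N^{-1/2}$ from the first $2n$ sample autocovariances. In case (a), sampling noise asks for a value of $h$ of order $N^{-1/2}$, and only explosive models can supply it.

*Proof.*

*1) Sample covariances:* Let $Y_i=(y_m^{(i)},\dots,y_1^{(i)})^\top$, with entries indexed by $0,\dots,L$. Its covariance $\Gamma$ satisfies $I\preceq\Gamma\preceq KI$. Let $\hat\Gamma$ be the centered sample covariance. The outputs are Gaussian with exponentially decaying autocovariances, so the Gaussian fourth-moment formula gives $\mathbb E(\hat\Gamma-\Gamma)_{jl}^2\le K/N$ for all $j,l$. Consequently,
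$$\|\hat\Gamma-\Gamma\|=O_P(m/\sqrt N)=o_P(1),\qquad x^\top(\hat\Gamma-\Gamma)x'=O_P(N^{-1/2})\tag{12}$$
for deterministic vectors $x,x'$ that are bounded in $\ell^1$. For the true model, $J(a)=a^\top\Gamma a$. Hence $(\Gamma a^\star)_j=0$ for $j\ge1$.

*2) Reduction to $W$:* By (2), $V_N\ge a^\top\hat\Gamma a$, with equality for the best constant term. Define $\ell(\zeta)=a(\zeta)^\top\hat\Gamma a(\zeta)$. By Lemma 3, an explosive model has cost $\min_W\ell\le\ell(\zeta^\star)$.

Consider any model with $V_N\le\ell(\zeta^\star)$, and put $\delta=a-a^\star$. Since $\delta_0=0$,
$$\delta^\top\hat\Gamma\delta\le-2\delta^\top(\hat\Gamma-\Gamma)a^\star.$$
Thus $\|\delta\|=o_P(1)$, uniformly over these models. Lemma 4 holds for arbitrary sequences, so it also applies uniformly. With probability tending to one, all these models have weights $a(\zeta)$ with $\zeta\in W$, and $\zeta-\zeta^\circ=o_P(1)$ uniformly.

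It follows that $\min_W\ell$ is the global minimum of $V_N$, which proves the first claim. Moreover, the point $\zeta$ attached to any global minimizer minimizes $\ell$ on $W$.

*3) Local expansion:* Let $Z$ be the Jacobian of $a(\zeta)$ at $\zeta^\star$, and put $H=Z^\top\Gamma Z$. Row zero of $Z$ vanishes. At $\zeta^\circ$, the columns of the Jacobian have entries $k_i^\circ jc_i^{j-1}$, $c_i^j$ and $c_i^{m-j}$ for $j\ge1$. By (F2) and (11), $\kappa I\preceq H\preceq KI$.

By (F2), (12) and $(\Gamma a^\star)_j=0$ for $j\ge1$,
$$\big\|\tfrac12\nabla^2\ell(\zeta)-H\big\|\le K\|\zeta-\zeta^\star\|+o_P(1)$$
uniformly on $W$. With probability tending to one, $\ell$ is therefore strictly convex on a fixed ball around $\zeta^\circ$. All global minimizers then share one point $\hat\zeta=(\hat c,\hat k,\hat h)$. Expanding $\nabla\ell(\hat\zeta)=0$ and using $Z^\top\Gamma a^\star=0$ gives
$$\hat\zeta-\zeta^\star=-(H+o_P(1))^{-1}Z^\top\hat\Gamma a^\star=O_P(N^{-1/2}).\tag{13}$$

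*4) Below the threshold:* Suppose $N\rho^{2m}\to0$. It suffices to treat subsequences along which $H$ converges to some $H_\infty\succ0$. Extend the trajectories into the infinite past, and put
$$e_i=\sum_{j\ge0}(\alpha^\star/\gamma^\star)_j\,y^{(i)}_{m-j},\qquad\psi_i=Z^\top Y_i.$$
Under either sampling scheme, the innovation $e_i\sim\mathcal N(0,S^\star)$ is independent of $\psi_1,\dots,\psi_i,e_1,\dots,e_{i-1}$. By Lemma 2, $a^{\star\top}Y_i-e_i$ has $L^2$ norm $O(\rho^m)$. Hence
$$\sqrt N\,Z^\top\hat\Gamma a^\star=\frac1{\sqrt N}\sum_{i=1}^N\psi_ie_i+O_P(\sqrt N\rho^m)+O_P(N^{-1/2}),$$
where the last term accounts for centering.

We use the martingale central limit theorem [10, Chapter 3] in the following form. If the conditional variances in the rows of a martingale difference array have sums converging in probability to a constant $\sigma^2$, and the sums of fourth moments tend to zero, then the row sums converge in law to $\mathcal N(0,\sigma^2)$.

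Here the conditional covariances sum to $S^\star N^{-1}\sum_i\psi_i\psi_i^\top$, which tends to $S^\star H_\infty$ in probability. The fourth moments sum to $O(1/N)$. Applying the theorem to linear combinations and using (13), we get
$$\sqrt N(\hat\zeta-\zeta^\star)\Rightarrow\mathcal N(0,S^\star H_\infty^{-1}).$$
By (11), $\sqrt Nh^\star\to0$. Thus $\sqrt N\hat h$ has a nondegenerate Gaussian limit.

If a nonexplosive global minimizer exists, however, then (10), (13) and $m/\sqrt N\to0$ give
$$\sqrt N\|\hat h\|\le K\sqrt N\rho^m\big(1+O_P(N^{-1/2})\big)^m=o_P(1).$$
The probability of this event tends to zero. Every global minimizer therefore has a pole $\lambda_{n+i}(\hat\zeta)$ for some $i$. These numbers converge in probability to $1/c_i^\star\ge1/\rho$, which proves (a).

*5) Above the threshold:* Suppose $N\rho^{2m}\to\infty$. Apply (9) at $\hat\zeta$ with $\mathcal I=\emptyset$. This gives stable dynamics satisfying (3), with $(\hat\alpha,\hat\Psi)\to(\alpha^\star,\Psi^\star)$ in probability. The linear map $Q\mapsto\nu^\top Q\nu^\sim$ is onto the symmetric Laurent polynomials of degree at most $n-1$. We can therefore choose a corresponding $\hat Q\to Q^\star$. By Lemma 1(ii), it remains to prove $\Delta>0$ for the resulting model $\hat\theta$.

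Both $\xi_L$ and $\mu$ are linear in $\tau=(b_{L-2n+1},\dots,b_L)$, with coefficients that are continuous in $\theta$ and independent of $m$. By (8), $\Delta$ is a quadratic form $q_\theta(\tau)$ with the same properties. Partial fractions give
$$b_j=\sum_i\Big(\frac{k_ic_i^{\,j}}{\alpha(1/c_i)}+\frac{h_ic_i^{\,m-j}}{\alpha(c_i)}\Big),$$
and the denominators stay away from zero near $\zeta^\circ$. Thus $\|\hat\tau-\tau^\star\|=O_P(N^{-1/2})$ by (F1) and (13). The Vandermonde matrix of the $2n$ numbers $(c_i^\star)^{\pm1}$ is invertible and $k_i^\circ\ne0$, so $\|\tau^\star\|\ge\kappa\rho^m$. Hence $\|\hat\tau-\tau^\star\|=o_P(\|\tau^\star\|)$.

At $\theta^\star$, the map $\tau\mapsto(\xi_L,\mu)$ is injective. Indeed, if $\xi_L=0$, the extended form of (6) expresses $-\mu$ as a triangular function of the other $n$ entries of $\tau$, with diagonal $\Psi_n^\star\ne0$. Together with (7), this gives $\|\tau^\star\|\le K\|\xi_L^\star\|$. Therefore
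$$q_{\theta^\star}(\tau^\star)=\xi_L^{\star\top}A^\star\Sigma^\star A^{\star\top}\xi_L^\star\ge\kappa\|\tau^\star\|^2.$$
It follows that $q_{\hat\theta}(\hat\tau)\ge(\kappa-o_P(1))\|\tau^\star\|^2$, which proves (b). ∎

## V. Minimizers of the Expected Cost

We now allow inputs and count the ambiguities that remain with unlimited data. Let $d$ be the least common denominator of the entries of $\beta^\star/\alpha^\star$, and let $r=\deg d$. For invertible $A^\star$, this is the number of modes reached by the inputs. Without inputs, $r=0$.

**Theorem 2.** Let Assumption 1 hold, let $A^\star$ be invertible, and let $\alpha^\star$ and $\gamma^\star$ be coprime. For $m>4n$, the number of distinct polynomials $\alpha$ among the global minimizers of $\mathbb EV_N$ is at most
$$\binom{2n-r}{n}\quad\text{if }r\ge1,\qquad\qquad\binom{2n}{n}-1\quad\text{if }r=0.$$
If Assumption 2 holds with $\max_ic_i^\star<\min_i\lambda_i^\star$, then equality holds for all large $m$. In every case, all these minimizers make identical predictions on every window, and those with $\alpha\ne\alpha^\star$ are explosive.

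**Remark 3.** The equality case occurs for every $n\ge2$ and $0\le r\le n$. Given numbers ordered as required, $\prod_i\lambda_i^\star\,(\prod_i\chi_{c_i^\star}-\prod_i\chi_{\lambda_i^\star})$ is positive on the circle. It therefore comes from some $Q^\star\succ0$, as in the proof of Lemma 3. For $r\ge1$, take $\beta^\star$ to be a divisor of $\alpha^\star$ of degree $n-r$.

**Remark 4.** The false models perform poorly in a recursive estimator. The proof shows that they have the true filter poles and the true input transfer function. On the true system, their steady-state Kalman predictor thus has error variance
$$S^\star\int|\alpha/\alpha^\star|^2\ \ge\ S^\star\prod_{|\lambda_i|>1}|\lambda_i|^2,$$
by Jensen's inequality and Jensen's formula.

*Proof.*

*1) Equality of the predictors:* The prediction of $(\theta^\star,\eta^\star)$ is the conditional mean of $y_m$ given the rest of the window. The regressors $(1,y_1,\dots,y_L,u_0,\dots,u_L)$ have a nonsingular second-moment matrix. The minimizers of $\mathbb EV_N$ are therefore exactly the pairs with the true coefficients in (2).

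*2) Zeros of $p^\star$:* In this step all quantities belong to the true model, and we omit stars. Let $P_t$ be the prediction covariance of the Kalman filter initialized with the stationary covariance $\Sigma$. Put
$$S_m=1+CP_mC^\top,\qquad K_m=AP_mC^\top/S_m,\qquad F=A-K_mC,\qquad\phi(z)=\det(I-zF).$$
Condition on the inputs in and after the window, and let $e=y_m-\hat y$. The random part of $\sum_{i=0}^n\alpha_iy_{t-i}$ is
$$\sum_{i=0}^n\alpha_iv_{t-i}+\sum_{i=1}^n(w_{t-i})_i.$$
For $t=m+l$ with $l\ge0$, its covariance with $e$ is $(\Psi b)_{-l}$, by (5). On the other hand, $\operatorname{Cov}(y_t,e)$ equals $0$ for $1\le t<m$, equals $S_m$ for $t=m$, and equals $CA^{t-m}P_mC^\top$ for $t>m$. Comparing generating functions gives
$$z^np(1/z)=S_m\,\alpha(z)\big(1+zC(I-zA)^{-1}K_m\big)=S_m\phi(z).\tag{14}$$

Stationarity gives $P_1=A\Sigma A^\top+Q\preceq\Sigma$, and hence $P_2\preceq AP_1A^\top+Q\preceq P_1$. By monotonicity of the Riccati map, $P_{m+1}\preceq P_m$. Following [9], we view $P_m$ as a solution of the algebraic Riccati equation with $\bar Q=Q+P_m-P_{m+1}\succeq Q$ in place of $Q$. Then
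$$P_m=FP_mF^\top+K_mK_m^\top+\bar Q,$$
so $F$ is stable. The spectral factorization identity for this Riccati equation gives, on the circle,
$$S_m|\phi|^2=|\alpha|^2+\nu^\top\bar Q\nu^\sim\ge\Psi.\tag{15}$$
By (14), $p^\star$ has degree $n$, leading coefficient $S_m$, and all its zeros in the open unit disc. By (4), $p^\star(0)=\alpha_n^\star\ne0$.

*3) Upper bound:* Take any minimizer. Combining (4) for this model and for the true one gives
$$z^n\Psi\,\alpha^\star p^\star=z^n\Psi^\star\alpha p+O(z^m).$$
Both sides have degree at most $4n<m$, so they are equal. The polynomial $\gamma^\star$ has degree $n$, divides $z^n\Psi^\star$ and is coprime to $\alpha^\star p^\star$. It therefore divides $z^n\Psi$. By symmetry, so does $z^n\gamma^\star(1/z)$, which is coprime to $\gamma^\star$. Hence, for some $\sigma>0$,
$$\Psi=\sigma\Psi^\star,\qquad\alpha p=\sigma\alpha^\star p^\star.$$
So $\alpha$ is a divisor of $\alpha^\star p^\star$ of degree $n$. If $\alpha\ne\alpha^\star$, it shares a zero with $p^\star$, and the model is explosive.

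Equality of the input coefficients in (2) gives $\beta\alpha^\star-\beta^\star\alpha=O(z^m)$. By degree, $\beta/\alpha=\beta^\star/\alpha^\star$, so $d$ divides $\alpha$. The remaining $n-r$ zeros of $\alpha$ are chosen among the $2n-r$ zeros of $\alpha^\star p^\star/d$. This leaves at most $\binom{2n-r}{n}$ possibilities.

*4) The excluded choice:* If $r=0$, one possibility is $\alpha=p^\star/\alpha_n^\star$. In that case $\sigma=\alpha_n/\alpha_n^\star=S_m/(\alpha_n^\star)^2$. By (14) and (15), on the circle,
$$|\alpha|^2=\sigma S_m|\phi|^2\ge\sigma\Psi^\star=\Psi.$$
This contradicts $Q\succ0$.

*5) Attainment:* If $\max_ic_i^\star<\min_i\lambda_i^\star$, Assumption 2 holds for every pairing of poles with filter poles. Choose $l$ poles that do not belong to $d$, and $l$ filter poles, where $1\le l\le n-1$. Pair them with each other and let $\mathcal I$ be their index set.

For large $m$, Lemma 3 and (11) give a model with weights $a^\star$ and constant term zero, in which the chosen poles are exchanged. Since $d$ still divides $\alpha$, the vector $\beta=\beta^\star\alpha/\alpha^\star$ is a polynomial of degree at most $n-1$. It defines a matrix $B$ with the true input coefficients in (2), so this model is a minimizer.

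Different choices give different poles, by (F1). Counting the true model as $l=0$, we have
$$\sum_{l=0}^{n-r}\binom{n-r}{l}\binom nl=\binom{2n-r}{n}.$$
Only the term $l=n$ has not been constructed. It is present only for $r=0$, where it equals one. ∎

## VI. Explicit Examples

### A. A Stationary System with Two States

Consider the system without inputs given by
$$A^\star=\begin{bmatrix}7/6&1\\-1/3&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad Q^\star=\frac{35}{36}\begin{bmatrix}2&-1\\-1&1\end{bmatrix}.$$
Its poles are $1/2$ and $2/3$. Direct multiplication gives $\Psi^\star=4\gamma^\star\gamma^{\star\sim}$ with $\gamma^\star=(1-z/4)(1-z/3)$.

By Theorem 2, exactly five pairs of poles minimize the expected cost for every large $m$. One is the true pair. The others converge to
$$\{1/2,\,3\},\qquad\{1/2,\,4\},\qquad\{2/3,\,3\},\qquad\{2/3,\,4\}.$$
In this limit, their recursive Kalman predictors have at least nine times the optimal error variance. The threshold in Theorem 1 is $N\asymp9^m$.

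### B. A Random Walk Started at Rest

The exchange can be written in closed form for nonstationary data. Let $n=1$, $A=\lambda>0$, $Q=q$ and $x_0=0$, so that $\eta=(0,0)$. By (4), the weights are the first $m$ coefficients of
$$\frac{(1-\lambda z)(1-\lambda'z)}{1-Tz+z^2},\qquad T=\frac{1+\lambda^2+q}{\lambda},$$
for some $\lambda'$. Condition (7) reads $(1+q)b_L=\lambda b_{L-1}$. This says that the coefficient of $z^m$ in the displayed function vanishes, a condition symmetric in $\lambda$ and $\lambda'$.

For $\lambda=q=1$, we have $(1-z)/(1-3z+z^2)=\sum_jF_{2j+1}z^j$. The $F_j$ are the Fibonacci numbers, whose appearance in this filter is well known [11]. Thus $\lambda'=F_{2m+1}/F_{2m-1}$. Keeping $T=3$ and using Cassini's identity, we find that
$$(\lambda,q)=(1,1)\qquad\text{and}\qquad(\lambda,q)=\Big(\frac{F_{2m+1}}{F_{2m-1}},\ \frac1{F_{2m-1}^2}\Big)$$
give the same predictor for each $m\ge3$. For $m=3$, both $(1,1)$ and $(13/5,1/25)$ predict $\hat y=(y_1+3y_2)/5$. Without stationarity, the complete exchange excluded in Theorem 2 can therefore occur.

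## VII. Conclusion and Outlook

The optimality result of [1] cannot be strengthened to consistency for freely parameterized linear models. On an open set of stable single-output systems, explosive models reproduce the true predictor exactly for all long windows. For such systems without inputs, and with $m\to\infty$ and $m^2/N\to0$, explosive models are the only global minimizers until $N$ reaches the order $\rho^{-2m}$.

The construction uses the freedom of both $A$ and $Q$, and the matrices $Q$ it produces are close to singular. The lower bound therefore does not cover a known $Q$, as in the scalar experiment of [1], or a fixed compact parameter set. A stability constraint removes the false models found here, but it also rules out the identification of unstable plants. It remains open whether a modified window cost, for example with multi-step prediction errors, can admit unstable models without an exponential data requirement. The threshold for several outputs is also open.

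## References

[1] L. Simpson, J. Asprion, S. Muntwiler, J. Köhler, and M. Diehl, "Parallelizable parametric nonlinear system identification via tuning of a moving horizon state estimator," arXiv:2403.17858, 2024.

[2] L. Ljung, *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.

[3] Y. Zhou and J. Köhler, "Scalable identification of physics-based and neural dynamics from partial measurements," arXiv:2610.16559, 2026.

[4] K. J. Åström and T. Söderström, "Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model," *IEEE Trans. Automatic Control*, vol. 19, pp. 769–773, 1974.

[5] L. Simpson and M. Diehl, "Identification of a Kalman filter: Consistency of local solutions," arXiv:2601.04198, 2026.

[6] M. Galrinho, N. Everitt, and H. Hjalmarsson, "ARX modeling of unstable linear systems," arXiv:1603.04184, 2016.

[7] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice Hall, 1979.

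[8] D. R. Vaughan, "A nonrecursive algebraic solution for the discrete Riccati equation," *IEEE Trans. Automatic Control*, vol. 15, pp. 597–599, 1970.

[9] R. R. Bitmead, M. R. Gevers, I. R. Petersen, and R. J. Kaye, "Monotonicity and stabilizability properties of solutions of the Riccati difference equation: Propositions, lemmas, theorems, fallacious conjectures and counterexamples," *Systems & Control Letters*, vol. 5, pp. 309–315, 1985.

[10] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[11] A. Benavoli, L. Chisci, and A. Farina, "Fibonacci sequence, golden section, Kalman filter and optimal control," *Signal Processing*, vol. 89, pp. 1483–1488, 2009.
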